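# Exactly $D$-Optimal Subsamples for Multiple Linear Regression with Many Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only $k$ out of $n$ units can be analyzed, one would like to keep the most informative ones. For multiple linear regression and the $D$-criterion this selection problem is NP-hard, whereas its continuous version is solved by accepting all units outside an ellipsoid. We prove that, for random covariates, the ellipsoid condition nearly characterizes the exact optimum as well. All subsamples satisfying it, among them all local optima of Fedorov's exchange algorithm, agree outside a set of units whose size is bounded in probability. The bound depends only on the regularity of the distribution, and the number $d$ of covariates may be as large as $k/(\ln k)^{O(1)}$. Exchanges followed by a short enumeration therefore find an exactly $D$-optimal subsample in polynomial time, with probability tending to one. This applies to multivariate $t$-distributions throughout that range of dimensions. For normal covariates our bound on the number of undecided units is polynomial in $d$ and $\ln(n/k)$.

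## 1. Introduction

Large data sets often contain far more units than can be labeled or analyzed. Wang, Yang and Stufken (2019) proposed to retain the $k$ units whose information matrix has the largest determinant. As the exact solution appeared out of reach, they introduced the IBOSS heuristic. The problem is indeed NP-hard (Welch, 1982; Yang et al., 2026, Theorem 1).

Much subsequent work replaces the subsample by a bounded design measure in the sense of Wynn (1977) and Sahm and Schwabe (2001). Pronzato and Wang (2021) obtain an asymptotically optimal sequential rule in this way. Glemser and Schwabe (2023) show that the optimal continuous design for multiple linear regression accepts the exterior of one of its own concentration ellipsoids. Yang et al. (2026) round an optimal bounded design on the observed data and bound the resulting efficiency.

On the discrete side, the exchange algorithm of Fedorov (1972) has efficiency $1-O(d/k)$ (Madan et al., 2019; Lau and Zhou, 2022). Exact solutions are computed by mixed-integer programming or branch and bound (Sagnol and Harman, 2015; Ahipaşaoğlu, 2021), without a polynomial bound on the running time. Ahipaşaoğlu, Cipolla and Gondzio (2025) discuss the practical limits of these methods. The closest average-case results known to us concern linear objectives. Random knapsack problems can be solved on a small core of borderline items (Beier and Vöcking, 2004). Random integer programs can be solved in polynomial time when the number of constraints is fixed (Dey, Dubey and Molinaro, 2023; Borst, Dadush and Mikulincer, 2023).

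In this paper we ask how much of the equivalence theorem of Glemser and Schwabe (2023) survives for actual subsamples. We show that its discrete counterpart determines the exact optimum up to a bounded number of units, which can be read off from the data. The dimension need not be fixed and may grow almost linearly in $k$. To our knowledge, this gives the first algorithm for exact $D$-optimal subsampling that is proved to succeed on random data in time polynomial in $n$, $k$ and $d$ jointly.

Section 2 specifies the model and the assumptions. Section 3 contains the main theorem and examples. Section 4 gives the algorithm and its complexity, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Model Specification

We consider the model $Y_i=\beta_0+\beta_1X_{i1}+\dots+\beta_dX_{id}+e_i$, $i=1,\dots,n$, with uncorrelated homoscedastic errors. The covariates $X_i\in\mathbb R^d$ are independent copies of a vector $X$ with a Lebesgue density $f_X$ and finite second moments. Put $p=d+1$ and $f_i=(1,X_i^\top)^\top$. A set $S\subset\{1,\dots,n\}$ has information matrix
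$$M(S)=\sum_{i\in S}f_if_i^\top .$$
Fix $k$ with $\max(3,p)\le k<n$ and let $\alpha=k/n$. A *subsample* is a set of size $k$. A subsample $S^*$ is *$D$-optimal* if it maximizes $\det M(S)$. The efficiency of $S$ is $(\det M(S)/\det M(S^*))^{1/p}$.

A continuous subsampling design is a measure $\xi$ of mass $\alpha$ with density at most $f_X$. Write $\mathbf m(\xi)=\alpha^{-1}\int x\,d\xi$ and $\mathbf S(\xi)=\int(x-\mathbf m(\xi))(x-\mathbf m(\xi))^\top d\xi$. By Theorem 3.1 of Glemser and Schwabe (2023), a design $\xi^*$ is $D$-optimal if and only if, for some $c^*$, its density equals $f_X$ on
$$\{x:\ (x-\mathbf m(\xi^*))^\top\mathbf S(\xi^*)^{-1}(x-\mathbf m(\xi^*))\ge c^*\}$$
and vanishes elsewhere. We standardize the covariates by this design:
$$Z=(d/c^*)^{1/2}\,\mathbf S(\xi^*)^{-1/2}(X-\mathbf m(\xi^*))=RU,\qquad R>0,\quad\|U\|=\sqrt d .$$
Thus $\xi^*$ accepts a unit exactly when $R\ge1$. Given $R\ge 1$, the vector $Z$ has mean zero and covariance matrix $s^2I$, where $s^2=\mathrm E[R^2\mid R\ge1]$.

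**Condition (R).** There are $\Lambda\ge2$, $\gamma\in(0,1]$ and a probability measure $\pi$ on the sphere of radius $\sqrt d$ such that

- (R1) $\pi(|v^\top u|>\Lambda x)\le2e^{-x}$ for all unit vectors $v$ and all $x>0$;
- (R2) $\mathrm P(R\in dr,U\in du)\le\Lambda\alpha\,r^{-3-\gamma}\,dr\,\pi(du)$ on $r\ge r_0:=1-1/\Lambda$;
- (R3) $\mathrm P(R\in dr,U\in du)\ge(\alpha/\Lambda)\,dr\,\pi(du)$ on $|r-1|\le1/\Lambda$.

In words, the direction has light-tailed projections, and the radius is spread out near the boundary and has slightly more than two moments. No symmetry is required.

## 3. Exact Subsampling Design

### 3.1. General Case

For any set $S$ and any unit $i$, define the *deleted sensitivity*
$$\psi_i(S)=f_i^\top M(S\setminus\{i\})^{-1}f_i ,$$
with value $\infty$ if the matrix is singular. Up to normalization, this is one plus the squared Mahalanobis distance of $X_i$ from the other units of $S$. We call a subsample $S$ *separated* if $M(S)$ is nonsingular and
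$$\psi_j(S)\le\psi_i(S)+d/k^2\qquad\text{for all } i\in S,\ j\notin S. \tag{3.1}$$
This is the discrete form of the ellipsoid condition. The small tolerance makes it quick to attain.

Let $h_i=f_i^\top M(S)^{-1}f_i$. Then $\psi_j(S)=h_j$ for $j\notin S$ and $\psi_i(S)=h_i/(1-h_i)$ for $i\in S$. Fedorov's exchange formula reads
$$\frac{\det M(S\cup\{j\}\setminus\{i\})}{\det M(S)}=\frac{1+\psi_j(S)}{1+\psi_i(S)}+\big(f_i^\top M(S)^{-1}f_j\big)^2. \tag{3.2}$$
Hence every *local optimum*, that is, every nonsingular subsample which no single exchange improves, is separated. In particular, $S^*$ is separated.

For an integer $w$, the *boundary* $\partial_wS$ consists of the $w$ members of $S$ with the smallest and the $w$ nonmembers with the largest deleted sensitivities. If fewer than $w$ are available, all are taken.

**Theorem 3.1.** *For every $\gamma\in(0,1]$ there is a number $a=a(\gamma)$ with the following property. Assume Condition (R), and let*
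$$k\ge d\,(\Lambda\ln k)^a,\qquad w\ge\Lambda^a .$$
*Then, with probability at least*
$$1-\exp(-w^{1/25})-k^{-\gamma/25}, \tag{3.3}$$
*there is a set $W$ of at most $w$ units such that any two separated subsamples $S$ and $S'$ satisfy*

1. $S\,\triangle\,S'\subset W$,
2. $S\,\triangle\,S'\subset\partial_wS$,
3. $(\det M(S)/\det M(S'))^{1/p}\ge1-w^3/k^2$.

Taking $S'=S^*$ in the second statement, we can reach the exact optimum from any separated subsample by changing only its boundary. For given $\Lambda$ and $\gamma$, the required width $w$ does not depend on $n$, $k$ or $d$.

We briefly explain why the dimension drops out. Near the boundary, including one unit lowers the sensitivity of another by about $d/k^2$ times a positive semidefinite kernel. This kernel is of order $d$ on the diagonal but of order one off the diagonal. Concavity of $\ln\det$ gives estimates that involve the diagonal, while deleted sensitivities involve only the other entries. For independent units, the kernel matrix remains almost positive semidefinite after its diagonal is removed (Lemma A.3).

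To keep the undecided units independent, we confine them to a shell and apply the continuous theory to their conditional distribution. This decides the units outside a shell of half the thickness, and the step is repeated. The shrinking band is reminiscent of the selection algorithm of Floyd and Rivest (1975). Here it serves only as a device of proof.

### 3.2. Particular Distributions

Let $\alpha\le1/2$. Each of the following examples may be subjected to an arbitrary nonsingular affine transformation.

**Example 3.1 (multivariate $t$-distribution).** Let $X=VY$, where $Y$ is standard normal in $\mathbb R^d$, $V=(\nu/\chi^2_\nu)^{1/2}$ is independent of $Y$, and $\nu>2$. Condition (R) holds with $\gamma=\min(1,\nu-2)$ and with $\Lambda$ depending only on $\nu$. The case $\nu=3$ is the one simulated by Glemser and Schwabe (2023).

**Example 3.2 (a nonelliptical distribution).** The same is true if $Y$ is uniform on the cube $[-1,1]^d$.

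**Example 3.3 (multivariate normal distribution).** Condition (R) holds with $\gamma=1$ and $\Lambda=O(d+\ln(n/k))$. When $k$ exceeds a fixed power of $d\ln n$, Theorem 3.1 thus leaves a number of undecided units that is polynomial in $d$ and $\ln(n/k)$.

At most $2^w$ subsamples agree outside a set of $w$ units. This gives the following consequence.

**Corollary 3.2.** *In Examples 3.1 and 3.2, fix $\nu>2$ and let $k\to\infty$. Uniformly in $n\ge2k$ and $d\le k/(\ln k)^{2a}$, the number of local optima is $O_{\mathrm P}(1)$. Simultaneously, all of them differ from $S^*$ in $O_{\mathrm P}(1)$ units and have efficiency $1-O_{\mathrm P}(k^{-2})$.*

## 4. Subsampling Algorithm

The following procedure uses no knowledge of the distribution.

**Algorithm 1.** *Data:* covariates $X_1,\dots,X_n$, size $k$, width $w$.

- *Step 1.* Choose $p$ units successively, each time taking the $f_i$ farthest from the span of those already chosen. Complete them arbitrarily to a subsample $S$.
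- *Step 2.* While (3.1) fails, exchange the member with smallest $\psi_i(S)$ for the nonmember with largest $\psi_j(S)$.
- *Step 3.* Return the best of the at most $4^w$ subsamples that agree with $S$ outside $\partial_wS$.

We measure complexity by the number of arithmetic operations on real numbers.

**Theorem 4.1.** *Let $w=\lfloor\frac12\log_2k\rfloor$ and let the assumptions of Theorem 3.1 hold. Algorithm 1 uses $O(nkd(d+\ln k))$ operations and returns a $D$-optimal subsample with probability at least (3.3).*

*If the standardization of Section 2 is known, the algorithm may be applied to the $\min(n,2k)$ units with largest $R_i$. With the same probability, the result is $D$-optimal for the full data. The total cost is then*
$$O\big(nd^2+k^2d(d+\ln k)\big).$$

For elliptical distributions, this preselection is the Mahalanobis rule of Glemser and Schwabe (2023, Algorithm 2), which costs $O(nd^2)$. For $n\ge k^2\ln k$, exact optimality therefore comes at the same order of complexity.

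Having $k$ much larger than $d$ does not by itself make the problem easy.

**Lemma 4.2.** *For every fixed integer $b\ge1$, finding a $D$-optimal subsample from rational data remains NP-hard under the restriction $k\ge d^{\,b}$.*

## 5. Discussion

We have shown that the ellipsoid condition of continuous design theory identifies the exact optimum up to a few boundary units. For multivariate $t$-covariates their number stays bounded in probability even when the dimension is nearly as large as the subsample. The worst-case hardness of the problem then disappears.

The result has limitations. The exponent $a$ produced by the proof is very large, so the theorem gives no numerical guarantee at the sizes of typical simulation studies. Algorithm 1 is correct with high probability, but it does not certify optimality for a given data set. The range where $k$ is proportional to $d$ is not covered. Finally, the radius of a normal vector concentrates as $d$ grows, which forces $\Lambda$ to grow. We do not know whether the exact problem can be solved in polynomial time for high-dimensional normal covariates.

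## Appendix A. Technical Details

Sensitivities and ratios of determinants are invariant under affine transformations of the covariates. In the proof of Theorem 3.1 we may therefore take $f_i=f(Z_i)$ with $f(z)=(1,z^\top/s)^\top$. By (R2), $1\le s^2\le\Lambda/\gamma$. With $\theta=1+d/s^2$ we have
$$n\,\mathrm E[f(Z)f(Z)^\top;R\ge1]=kI,\qquad\|f_i\|^2=\theta+d(R_i^2-1)/s^2. \tag{A.1}$$
Write $\bar u=(0,u^\top)^\top$ and
$$G_i(S)=\frac{k^2}d\psi_i(S),\qquad G(z,S)=\frac{k^2}df(z)^\top M(S)^{-1}f(z),\qquad q(S)=\min_{i\in S}G_i(S).$$
Condition (3.1) says that $G_j(S)\le q(S)+1$ for all $j\notin S$.

The letters $C$ and $c$ denote positive constants, varying from line to line, such that $C$ and $1/c$ are at most a power of $\Lambda$ with exponent depending only on $\gamma$. The same applies to constants implied by $O(\cdot)$. Put
$$\lambda=\Lambda^{b_0}(\ln k)^2,\qquad\delta=\lambda^{-8},\qquad\beta=\lambda^{-9},\qquad\varepsilon=\beta^{16/\gamma}.$$
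None of the constants depends on $b_0$ or $a$. We first choose $b_0=b_0(\gamma)$ so that $\lambda$ exceeds the finitely many constants required below. We then choose $a$ so that $k/d$ exceeds every required power of $\lambda$ and $w$ exceeds every required constant.

We use the inequalities of Chernoff and Hoeffding, bounded differences, symmetrization and contraction (Boucheron, Lugosi and Massart, 2013), and the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990). We also use the following form of the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). If independent positive semidefinite $p\times p$ matrices have norm at most $b$ and the mean of their sum has norm at most $\mu$, then for $x\ge2e\mu$ the norm of the sum exceeds $x$ with probability at most $p\,2^{-x/b}$.

### A.1. First Localization

Let $A_0=\{i:R_i>1+\delta\}$ and $W_0=\{i:|R_i-1|\le\delta\}$. Call a set $A$ *admissible* if $M(A)\succeq(1-\delta^{\gamma/9})kI$ and if
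$$\bar u^\top M(A)\bar u\le C_0kd \tag{A.2}$$
holds outside a set of directions of $\pi$-measure at most $k^{-2}$. The constant $C_0$ is fixed in the next proof.

**Lemma A.1.** *With probability at least $1-Ck^{-\gamma/20}$ the following statements hold.*

*(a) We have $|A_0|\le k$ and $|A_0\cup W_0|\le2k$. Every $A$ with $A_0\subset A\subset A_0\cup W_0$ is admissible.*

*(b) Every separated $S$ satisfies $G_i(S)\ge q(S)+c\delta k$ for $i\in A_0$ and $G_i(S)\le q(S)-c\delta k$ for $i\notin A_0\cup W_0$. For this it suffices to assume (3.1) for $j\in A_0\cup W_0$.*

*(c) Outside a set of directions of $\pi$-measure at most $k^{-2}$, every separated $S$ satisfies $|G(u,S)-q(S)|\le C\beta k$.*

*Proof.* Let $S_0=\{i:R_i\ge1\}$. By (R1) and (R2), for $v\in\mathbb R^p$, $x\ge1$ and $J\subset[r_0,\infty)$,
$$n\,\mathrm P\big(R\in J,\ |v^\top f(Z)|>CxR\|v\|\big)\le Cke^{-x}\int_Jr^{-3-\gamma}dr. \tag{A.3}$$
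We list five events, each of which fails with probability at most $Ck^{-\gamma/20}$.

(E1) We have $\big||S_0|-k\big|\le k^{2/3}$, and every interval $J\subset[1-1/\Lambda,1+1/\Lambda]$ of length $|J|\ge\varepsilon$ contains between $ck|J|$ and $Ck|J|$ radii. This follows from Chernoff's bound on a grid of mesh about $\varepsilon/3$.

(E2) We have $\sum_{R_i>k^{1/10}}R_i^2\le k^{1-\gamma/20}$ and $\operatorname{tr}M(S_0)\le(1+\varepsilon)kp$. The first sum has mean at most $Ck^{1-\gamma/10}$, so Markov's inequality applies. For the trace, note that $\|f_i\|^2/p\le R_i^2$ on $S_0$, and apply Chernoff's bound to the units with $R_i\le k^{1/10}$.

(E3) For $\tau\in\{\varepsilon^{-4/\gamma},\varepsilon^{-1/4},\delta^{-1/2}\}$ and every set $S$,
$$M(S)\succeq\big[(1-\varepsilon-C\tau^{-\gamma/4})k-\tau|S_0\setminus S|\big]I .$$
We use a truncation argument in the spirit of Koltchinskii and Mendelson (2015). Condition on a set $S_0$ of the size given in (E1). Its vectors are independent with second moment matrix $I$. For a unit vector $v$, (A.3) bounds their moment $\mathrm E|v^\top f_i|^{2+\gamma/2}$ by $C$. Thus $\min((v^\top f_i)^2,\tau)$ has mean at least $1-C\tau^{-\gamma/4}$.

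The truncated square is $2\sqrt\tau$-Lipschitz. By symmetrization and contraction, the largest deviation over $v$ of its sum from the mean has expectation at most $C\sqrt{\tau kp}\le\varepsilon k/4$. By bounded differences, this deviation exceeds $\varepsilon k/2$ with probability at most $\exp(-c\varepsilon^2k/\tau^2)$. Deleting a unit lowers the truncated sum by at most $\tau$, which gives (E3).

(E4) We have $\sum_{r_0\le R_i\le2}f_if_i^\top\preceq CkI$, by (A.3) and the matrix Chernoff bound.

(E5) Call $v$ *typical* if $(v^\top f_i)^2\le C\lambda^2R_i^2\|v\|^2$ whenever $R_i\ge r_0$, and
$$\sum_{1\le R_i\le k^{1/10}}(v^\top f_i)^2\le(1+\varepsilon/2)k\|v\|^2 .$$
For $v=f_j$ the unit $i=j$ is omitted. The event is that all $f_j$ with $j\in S_0$ are typical, and that $\bar u$ and $f(u)$ are typical outside a set of $\pi$-measure $k^{-2}$. A fixed $v$ is atypical with probability at most $Cke^{-\lambda}$, by (A.3) and Chernoff's bound for the summands truncated at $C\lambda^2k^{1/5}\|v\|^2$. A union bound, Fubini's theorem and Markov's inequality give (E5). By (E2), a typical $v$ also satisfies $\sum_{i\in S_0}(v^\top f_i)^2\le(1+\varepsilon)k\|v\|^2$.

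Assume these five events. The size bounds in (a) follow from (E1). For $A$ as in (a) we have $|S_0\setminus A|\le C\delta k$, so (E3) with $\tau=\delta^{-1/2}$ gives the lower bound on $M(A)$. Events (E4) and (E5) give (A.2).

Now let $S$ be separated. Put $H=M(S)/k$ and $h=\min_{i\in S}h_i\le p/k$. Since $h/(1-h)\le h+2h^2$, condition (3.1) gives $h_j\le h+3p^2/k^2$ for $j\in S_0\setminus S$. Hence
$$\operatorname{tr}\big(M(S)^{-1}M(S_0)\big)-p=\sum_{S_0\setminus S}h_j-\sum_{S\setminus S_0}h_i\le(|S_0|-k)h+6p^2/k\le\varepsilon p .$$
By (E3) with $\tau=\varepsilon^{-4/\gamma}$, it follows that $\operatorname{tr}H^{-1}\le(1+C\varepsilon)p$. On the other hand, (A.1) gives
$$\operatorname{tr}M(S_0)-\operatorname{tr}M(S)=\theta(|S_0|-k)+\frac d{s^2}\sum_{S\triangle S_0}|R_i^2-1| .$$
Combining these two facts with (E1) and (E2), we get
$$\operatorname{tr}(H+H^{-1}-2I)+\frac d{ks^2}\sum_{S\triangle S_0}|R_i^2-1|\le C\varepsilon p .$$
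Both terms are nonnegative. In the second, split the units at $|R_i-1|=\sqrt\varepsilon$ and use (E1). In the first, apply $(1-1/x)_+^2\le x+1/x-2$ to the eigenvalues and use the Cauchy–Schwarz inequality. This yields
$$|S\triangle S_0|\le C\sqrt\varepsilon\,k,\qquad\operatorname{tr}(I-H^{-1})_+\le C\sqrt\varepsilon\,p, \tag{A.4}$$
where the subscript denotes the positive part. Now (E3) with $\tau=\varepsilon^{-1/4}$ gives $H\succeq(1-C\beta)I$. Consequently
$$k\psi_i(S)\le\|f_i\|^2+C\beta d\qquad\text{whenever }R_i\le2. \tag{A.5}$$

By (E1) and (A.4), $S$ contains a unit with $1\le R_i\le1+\beta$. So $q(S)\le k\theta/d+C\beta k$. Likewise, the set $F=\{j\notin S:1-\beta\le R_j<1\}$ has at least $c\beta k$ elements. By (E4) and (A.4),
$$\sum_{j\in F}k\psi_j(S)\ge\sum_{j\in F}\|f_j\|^2-Ck\sqrt\varepsilon\,p .$$
Since $\sqrt\varepsilon\le\beta^2$, some $j\in F$ has $k\psi_j(S)\ge\theta-C\beta d$. With (3.1) we conclude that
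$$|q(S)-k\theta/d|\le C\beta k. \tag{A.6}$$

The second inequality in (b) follows from (A.1), (A.5) and (A.6). In particular, all units of $S\setminus S_0$ have radii in $[r_0,1)$. A typical $v$ therefore satisfies
$$v^\top M(S)v\le(1+\varepsilon+C\lambda^2\sqrt\varepsilon)k\|v\|^2\le(1+\beta)k\|v\|^2,$$
with $S\setminus\{j\}$ in place of $S$ when $v=f_j$. We now use $v^\top M^{-1}v\ge\|v\|^4/(v^\top Mv)$. For $v=f_j$ it gives $k\psi_j(S)\ge\|f_j\|^2/(1+\beta)$, and the first inequality in (b) follows from (A.1) and (A.6). For $v=f(u)$ it gives the lower bound in (c). The upper bound in (c) follows from $H\succeq(1-C\beta)I$. Condition (3.1) was used only for $j\in S_0\cup F$. ∎

### A.2. The Optimal Design on a Shell

A *shell of size $L$* is a set
$$\Omega=\{ru:\ \|u\|=\sqrt d,\ |r-\bar r(u)|\le L/k\},$$
where $\bar r$ is measurable and all radii lie in $[1-\delta,1+\delta]$. Let $Q$ be the distribution of $Z$ given $Z\in\Omega$.

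A *state* consists of a shell, a set $A$ of accepted units with known covariates, and a number $N$ of units in the shell. We call it *proper* if $A$ is admissible and
$$\tfrac12\le\frac N{n\,\mathrm P(Z\in\Omega)}\le2,\qquad0\le k':=k-|A|\le N .$$
In a proper state, (R2) and (R3) imply $cL\le N\le CL$ and $Q(U\in\cdot)\le C\pi$. By (R1),
$$Q\big(|v^\top f(Z)|>Cx\|v\|\big)\le Ce^{-x}\qquad(v\in\mathbb R^p,\ x\ge1). \tag{A.7}$$
Directions satisfying (A.2) are called *regular*.

**Lemma A.2.** *For a proper state there are a matrix $\bar M$ and a number $q$ such that, with $\varphi(z)=(k^2/d)f(z)^\top\bar M^{-1}f(z)$,*
$$\bar M=M(A)+N\int_{\varphi>q}ff^\top dQ,\qquad NQ(\varphi>q)=k' .$$
*There is a constant $c_1$ such that, for regular $u$ and $1/2\le r\le3/2$,*
$$c_1k\le\frac{\partial}{\partial r}\varphi(ru)\le Ck. \tag{A.8}$$

*Proof.* Maximize $\ln\det(M(A)+N\int\chi ff^\top dQ)$ over measurable $0\le\chi\le1$ with $N\int\chi\,dQ=k'$. A maximizer exists by weak-$*$ compactness, and its matrix $\bar M$ is unique by strict concavity. The first-order condition says that $\chi$ maximizes $\int\chi\varphi\,dQ$ under the same constraints. The distribution of $\varphi$ has no atoms, so $\chi$ is almost surely the indicator of a set $\{\varphi>q\}$. We fix $q$ by a measurable choice of quantile.

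Let $B=k\bar M^{-1}$, $\rho=\delta^{\gamma/9}$, and let $e_0$ be the first unit vector. By admissibility, $D=(1-\rho)^{-1}I-B$ satisfies $0\preceq D\preceq2I$. Since $e_0^\top\bar Me_0=k$, we have $e_0^\top Be_0\ge1$ and thus $e_0^\top De_0\le2\rho$. Therefore
$$|\bar u^\top Be_0|=|\bar u^\top De_0|\le2\sqrt{\rho d}.$$
For regular $u$, (A.2) and (A.7) give $\bar u^\top\bar M\bar u\le Ckd$, and hence $cd\le\bar u^\top B\bar u\le2d$. The derivative in (A.8) equals
$$\frac{2k}d\Big(\frac1s\,\bar u^\top Be_0+\frac r{s^2}\,\bar u^\top B\bar u\Big),$$
and the second term dominates because $\rho$ is small. ∎

The next lemma makes no assumption on the diagonal of the kernel. Splitting the spectrum of a kernel matrix with deleted diagonal is a familiar device; see Koltchinskii and Giné (2000).

**Lemma A.3.** *Let $K$ be a positive semidefinite kernel of finite rank and let $Z_1,\dots,Z_N$ be independent with distribution $Q$. If $\int K(z,\cdot)^2dQ\le b^2$ for $Q$-almost all $z$, then*
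$$\mathrm E\max_{\sigma\in[-1,1]^N}\Big(-\sum_{i\ne j}\sigma_i\sigma_jK(Z_i,Z_j)\Big)\le3bN^{7/4}.$$

*Proof.* Write $K(z,z')=\sum_l\mu_lg_l(z)g_l(z')$ almost everywhere, with $g_l$ orthonormal in $L^2(Q)$, $\mu_l\ge0$ and $\sum\mu_l^2\le b^2$. Let $K_1$ contain the terms with $\mu_l>b/\sqrt N$ and let $K_2$ contain the others.

As $K_1$ is positive semidefinite, its contribution to the maximum is at most $\sum_iK_1(Z_i,Z_i)$. The mean of this sum is $N\sum_{\mu_l>b/\sqrt N}\mu_l\le bN^{3/2}$.

Let $\Gamma$ be the matrix $(K_2(Z_i,Z_j))$ with its diagonal set to zero. Then
$$(\sigma^\top\Gamma\sigma)^2\le N\|\Gamma\sigma\|^2\le N\sum_{i,j}|(\Gamma^2)_{ij}| .$$
By orthogonality, $\int K_2(z,\cdot)^2dQ\le b^2$ almost everywhere, so $\mathrm E(\Gamma^2)_{ii}\le Nb^2$. For $i\ne j$, given $Z_i$ and $Z_j$, the entry $(\Gamma^2)_{ij}$ is a sum of $N-2$ independent terms. Its conditional mean has $L^2$-norm at most $N(\sum_{\mu_l\le b/\sqrt N}\mu_l^4)^{1/2}\le\sqrt Nb^2$. Its conditional variance has mean at most
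$$N\,\mathrm E[K_2(Z_1,Z_3)^2K_2(Z_2,Z_3)^2]\le Nb^4,$$
as is seen by conditioning on $Z_3$. Thus $\mathrm E\sum_{i,j}|(\Gamma^2)_{ij}|\le3b^2N^{5/2}$, and $K_2$ contributes at most $\sqrt3\,bN^{7/4}$. ∎

**Lemma A.4.** *Fix a proper state with $L\ge cw$, and put $t=\min(L^{1/24},\lambda)$. Let $Z_i$, $i\in W$, be $N$ independent draws from $Q$, and write $\varphi_i=\varphi(Z_i)$. With probability at least $1-e^{-t/2}-C/k$ the following statements hold.*

*(a) All directions $U_i$, $i\in W$, are regular. For every interval $J$, the number of $i\in W$ with $\varphi_i\in J$ is within $L^{2/3}$ of $NQ(\varphi\in J)$.*

*(b) For all $T\subset W$ and $i\in W$, $|G_i(A\cup T)-\varphi_i|\le Ct^2L$.*

*(c) For every separated $S$ with $A\subset S\subset A\cup W$ and all $i\in W$, $|G_i(S)-\varphi_i|\le CL/t$.*

*(d) Outside a set of directions of $\pi$-measure at most $1/L$, every such $S$ satisfies $|G(ru,S)-\varphi(ru)|\le CL/t$ for $1/2\le r\le3/2$.*

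*Proof.* Statement (a) fails with probability at most $CLk^{-2}+2\exp(-cL^{1/3})$, by admissibility and the Dvoretzky–Kiefer–Wolfowitz inequality. By (R2) and (A.8), $NQ(\varphi\in J)\le C(|J|+1)$. So (a) implies
$$\#\{i\in W:\varphi_i\in J\}\le C(|J|+L^{2/3}). \tag{A.9}$$

Let $B=k\bar M^{-1}\preceq 2I$, and put
$$y(z)=B^{1/2}f(z),\qquad K(z,z')=\frac{(y(z)^\top y(z'))^2}d,\qquad\kappa(z)=\int_{\varphi>q}K(z,\cdot)\,dQ .$$
For $\|z\|\le2\sqrt d$ we have $\|Bf(z)\|^2\le Cd$. Hence (A.7) gives $Q(K(z,\cdot)>Cx^2)\le Ce^{-x}$ for $x\ge1$, and in particular $\int K(z,\cdot)^2dQ\le C$.

Call $z$ *good* if
$$\max_{j\in W}K(z,Z_j)\le Ct^2,\qquad\Big|\sum_{j:\varphi_j>q}K(z,Z_j)-N\kappa(z)\Big|\le L^{2/3},$$
where $j=i$ is omitted when $z=Z_i$. Truncating $K$ at $Ct^2$ changes the mean of the sum by at most $CLe^{-t/2}\le1$, and omitting one term changes it by at most $C$. By Hoeffding's inequality, a fixed $z$ fails to be good with probability at most
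$$CLe^{-t}+2\exp(-cL^{1/3}/t^4)\le CLe^{-t}.$$
Apply a union bound, Fubini's theorem and Markov's inequality. Except with probability $CL^2e^{-t}$, all $Z_i$ are good, and $u/2$, $u$, $3u/2$ are good outside a set of directions of measure $1/L$.

We need two more events. The matrix Chernoff bound gives $\sum_{j\in W}y(Z_j)y(Z_j)^\top\preceq C\delta kI$, except with probability $e^{-\lambda}$. Further,
$$\sum_{i\ne j}\sigma_i\sigma_jK(Z_i,Z_j)\ge-CL^{7/4}\qquad\text{for all }\sigma\in[-1,1]^W. \tag{A.10}$$
To see this, consider the maximum in Lemma A.3 with $K$ truncated at $Ct^2$. By that lemma and the tail bound on $K$, its mean is at most $CL^{7/4}+CL^2e^{-t/2}\le CL^{7/4}$. Changing one $Z_i$ changes it by at most $CLt^2$. So it exceeds its mean by $L^{7/4}$ with probability at most $\exp(-cL^{1/2}/t^4)$. The truncation has no effect when all $Z_i$ are good.

The failure probabilities add up to at most $e^{-t/2}+C/k$. The rest of the proof is deterministic.

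For $T\subset W$ we have $k^{-1}B^{1/2}M(A\cup T)B^{1/2}=I+\Delta$, where $\Delta=\Delta_+-\Delta_-$ and
$$\Delta_+=\frac1k\sum_{j\in T}y(Z_j)y(Z_j)^\top,\qquad\Delta_-=\frac Nk\int_{\varphi>q}yy^\top dQ .$$
Both matrices are positive semidefinite with norm at most $C\delta$. We use the identity $(I+\Delta)^{-1}=I-\Delta+\Delta(I+\Delta)^{-1}\Delta$. For good $z$ and $y=y(z)$, the last term satisfies
$$0\le\frac kd\,y^\top\Delta(I+\Delta)^{-1}\Delta y\le C\delta\,\frac kd\,y^\top(\Delta_++\Delta_-)y\le C\delta t^2L .$$
Therefore
$$G(z,A\cup T)=\varphi(z)-\sum_{j\in T}K(z,Z_j)+N\kappa(z)+O(\delta t^2L). \tag{A.11}$$
The same formula, with $z=Z_i$ and $T\setminus\{i\}$ in place of $T$, holds for $G_i(A\cup T)$. This proves (b).

Now let $S=A\cup T$ be separated. Let $T_0$ consist of the $k'$ units of $W$ with largest $\varphi_i$, and put $\sigma=\mathbf 1_T-\mathbf 1_{T_0}$. By (a), $T_0$ differs from $\{j:\varphi_j>q\}$ in at most $L^{2/3}$ units. Since $L^{2/3}\le L/t^8$ and $\delta\le t^{-8}$, formula (A.11) becomes
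$$G_i(S)=\varphi_i-\sum_{j\ne i}\sigma_jK(Z_i,Z_j)+O(L/t^6). \tag{A.12}$$
We have $\sum\sigma_i=0$, so separation gives $\sum\sigma_iG_i(S)\ge-N$. Multiply (A.12) by $\sigma_i$ and sum. By (A.10) and $L^{7/4}\le L^2/t^6$,
$$\sum_{i\in T\triangle T_0}|\varphi_i-q_0|=-\sum_i\sigma_i\varphi_i\le CL^2/t^6 ,$$
where $q_0$ is any number separating the values $\varphi_i$ on $T_0$ from those on $W\setminus T_0$. At most $CL/t^3$ terms on the left exceed $L/t^3$. By (A.9), at most $CL/t^3$ terms do not. Hence
$$|T\triangle T_0|\le CL/t^3 .$$
The sum in (A.12) is thus $O(t^2\cdot L/t^3)$, which proves (c).

The same estimate holds for $G(z,S)-\varphi(z)$ at the good points $u/2$, $u$ and $3u/2$. Along a ray this difference is a quadratic polynomial in $r$, so (d) follows by interpolation. ∎

### A.3. Proof of Theorem 3.1

The conclusions become weaker as $w$ grows. It therefore suffices to treat $\Lambda^{a/3}\le w\le\sqrt k$ and to bound the failure probability by $\exp(-w^{1/25})+Ck^{-\gamma/20}$. For larger $w$ we use the result for $\lfloor\sqrt k\rfloor$.

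*Construction.* Put $L_\ell=2^{-\ell}\delta k$ and $t_\ell=\min(L_\ell^{1/24},\lambda)$. Start from the shell $\Omega_0$ of size $L_0$ with $\bar r_0\equiv1$ and the accepted set $A_0$. At level $\ell$, let $W_\ell=\{i:Z_i\in\Omega_\ell\}$ and $N_\ell=|W_\ell|$. Stop if the state is not proper. Otherwise take $\varphi_\ell$ and $q_\ell$ from Lemma A.2.

For regular $u$, let $\bar r_{\ell+1}(u)$ minimize $|\varphi_\ell(ru)-q_\ell|$ subject to
$$|r-\bar r_\ell(u)|\le L_\ell/(2k). \tag{A.13}$$
For other $u$, put $\bar r_{\ell+1}(u)=\bar r_\ell(u)$. This defines a shell $\Omega_{\ell+1}\subset\Omega_\ell$ of size $L_{\ell+1}$. Units of $W_\ell$ whose radius lies above the new shell are *accepted* and are added to $A_\ell$ to form $A_{\ell+1}$. Those below it are *rejected*.

Let $\ell^*$ be the first level with $CL_\ell\le w$, where $C\ge1$ is the constant in the bound $N\le CL$ for proper states. Then $L_\ell\ge cw$ for all $\ell\le\ell^*$.

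*Probability.* Let $\mathcal F_\ell$ be generated by $W_0,\dots,W_\ell$ and the covariates of the units outside $W_\ell$. The state at level $\ell$, its properness and the next shell $\Omega_{\ell+1}$ are $\mathcal F_\ell$-measurable. By induction, given $\mathcal F_\ell$, the units of $W_\ell$ are independent with the distribution $Q_\ell$ of $Z$ given $Z\in\Omega_\ell$. So Lemma A.4 applies conditionally at every proper state.

Moreover, $N_0$ is binomial and $N_{\ell+1}$ is conditionally binomial. By Chernoff's bound, each $N_\ell$ reached in the construction is within a factor $1\pm L_\ell^{-1/3}$ of its conditional mean, except with probability $2\exp(-cL_\ell^{1/3})$. Products of these factors stay in $[1/2,2]$, and hence so does $N_\ell/(n\,\mathrm P(Z\in\Omega_\ell))$.

We intersect these events with that of Lemma A.1, without conditioning on the latter. The total failure probability is at most
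$$Ck^{-\gamma/20}+\sum_{\ell\le\ell^*}\big(3e^{-t_\ell/2}+C/k\big)\le Ck^{-\gamma/20}+\exp(-w^{1/25}).$$
From now on we assume that no failure occurs. A separated subsample exists, because $|A_0|\le k$ and $M(A_0)$ is nonsingular.

*Induction.* We claim for $\ell\le\ell^*$ that the state is proper and that every separated $S$ satisfies
$$A_\ell\subset S\subset A_\ell\cup W_\ell,\qquad|G(\bar r_\ell(u)u,S)-q(S)|\le c_1L_\ell/4\quad(u\notin D_\ell), \tag{A.14}$$
for a set $D_\ell$ with $\pi(D_\ell)\le k^{-2}+\sum_{j<\ell}2/L_j$. These bounds on $\pi(D_\ell)$ stay below $1/2$. For $\ell=0$ the claim follows from Lemma A.1, since $\beta=\delta/\lambda$.

Assume the claim at level $\ell$, and drop the index from $L,t,N,Q,\varphi,q$. Form $D_{\ell+1}$ by adding to $D_\ell$ the irregular directions and those excluded in Lemma A.4(d). For $u\notin D_{\ell+1}$,
$$|\varphi(\bar r_\ell(u)u)-q(S)|\le c_1L/3 .$$
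By (A.8), the values of $\varphi$ on this ray within the shell cover $J_0=[q(S)-c_1L/2,\,q(S)+c_1L/2]$. The upper bound in (A.8), together with (R3) and $\pi(D_{\ell+1})\le1/2$, yields
$$NQ(\varphi\in J)\ge c|J|\qquad\text{for all intervals }J\subset J_0. \tag{A.15}$$

By Lemma A.4(c), the $k'$ units of $S\cap W_\ell$ include all units of $W_\ell$ with $\varphi(Z_i)>q(S)+CL/t$, and none with $\varphi(Z_i)<q(S)-CL/t$. Since $k'=NQ(\varphi>q)$, Lemma A.4(a) gives
$$NQ\big(\varphi>q(S)+CL/t\big)-L^{2/3}\le NQ(\varphi>q)\le NQ\big(\varphi>q(S)-CL/t\big)+L^{2/3}.$$
By (A.15) and $L^{2/3}\le L/t$, this forces
$$|q-q(S)|\le CL/t. \tag{A.16}$$

For $u\notin D_{\ell+1}$ we now have $|\varphi(\bar r_\ell(u)u)-q|\le c_1L/2$. By (A.8), the equation $\varphi(ru)=q$ has a root in the range (A.13), and this root is $\bar r_{\ell+1}(u)$. Lemma A.4(d) and (A.16) give
$$|G(\bar r_{\ell+1}(u)u,S)-q(S)|\le CL/t\le c_1L_{\ell+1}/4 .$$

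Suppose that unit $j$ is accepted at this level. Its direction is regular, and $\bar r_{\ell+1}(U_j)$ is not the right endpoint of the range (A.13), since otherwise there would be no room above the new shell. Hence $\varphi(\bar r_{\ell+1}(U_j)U_j)\ge q$, and (A.8) gives $\varphi(Z_j)\ge q+c_1L/2$. Rejected units are treated symmetrically. By Lemma A.4(c) and (A.16),
$$\begin{aligned}G_j(S)&\ge q(S)+c_1L_\ell/4&&\text{if $j$ is accepted at level }\ell,\\ G_j(S)&\le q(S)-c_1L_\ell/4&&\text{if $j$ is rejected at level }\ell.\end{aligned} \tag{A.17}$$
Thus accepted units belong to $S$ and rejected units do not, which proves (A.14) at the next level. The next state is proper: admissibility follows from Lemma A.1(a), the ratio was controlled above, and $0\le k'\le N$ follows from (A.14).

*Conclusion.* Take $W=W_{\ell^*}$. Then $|W|\le w$, and the first statement follows from (A.14).

Let $i\in S\triangle S'$. For every $\ell\le\ell^*$, Lemma A.4(c) and (A.16) show that both $G_i(S)-q(S)$ and $G_i(S')-q(S')$ are within $CL_\ell/t_\ell$ of $\varphi_\ell(Z_i)-q_\ell$. One of these two numbers is nonnegative and the other is at most one. Therefore
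$$|G_i(S)-q(S)|+|\varphi_\ell(Z_i)-q_\ell|\le CL_\ell/t_\ell\qquad(\ell\le\ell^*). \tag{A.18}$$
Compare this with (A.17) and Lemma A.1(b). Every member of $S$ outside $W$ has strictly larger deleted sensitivity than $i$, and every nonmember outside $W$ has strictly smaller deleted sensitivity. Since $|W|\le w$, we obtain $i\in\partial_wS$.

Finally, pass from $S$ to $S'$ in at most $w$ exchanges within $S\triangle S'$. Exchanging $i$ for $j$ while retaining a set $T$ of $k-1$ units changes $\ln\det M$ by $\ln(1+\psi_j(T))-\ln(1+\psi_i(T))$. By Lemma A.4(b) and (A.18) at level $\ell^*$, this is at most $Ct_{\ell^*}^2L_{\ell^*}d/k^2\le Cw^{13/12}d/k^2$. The total is at most $w^3d/k^2$, which proves the third statement. ∎

### A.4. Remaining Proofs

*Proof of Theorem 4.1.* Constants in operation counts are absolute. Almost surely the $f_i$ span $\mathbb R^p$. Step 1 costs $O(nd^2)$. The greedy choice attains at least $1/p!$ times the largest absolute determinant of $p$ of the vectors (Çivril and Magdon-Ismail, 2009). By the Cauchy–Binet formula, the gap $g=\ln\det M(S^*)-\ln\det M(S)$ is initially at most
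$$\ln\Big(\binom kp(p!)^2\Big)\le2p\ln k\le k .$$

Let $v=\max_{j\notin S}\psi_j(S)-\min_{i\in S}\psi_i(S)$. During Step 2 we have $v>d/k^2$. By concavity and $\min_{i\in S}h_i\le p/k$,
$$g\le\operatorname{tr}\big(M(S)^{-1}M(S^*)\big)-p\le kv+2p^2/k .$$
By (3.2), an exchange lowers $g$ by at least $\ln(1+v/2)$. While $g\ge4p^2/k$, this is at least $g/(8k)$, so this phase takes $O(k\ln k)$ exchanges. Every later exchange gains at least $d/(4k^2)$, so there are $O(kd)$ of them.

Each exchange costs $O(nd)$ by rank-one updates. Step 3 costs $O(4^wd^2(d+w))$, and $4^w\le k$. The output is $D$-optimal by the second statement of Theorem 3.1 with $S'=S^*$.

The preselected units contain $A_0\cup W_0$, by Lemma A.1(a). By Lemma A.1(b), a subsample that is separated within them is separated in the full data. The units of $S\triangle S^*$ lie in $W_0$, and they remain in the boundary when other nonmembers are discarded. Preselection costs $O(nd^2)$. ∎

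*Proof of Lemma 4.2.* We adapt the reduction from exact cover by 3-sets of Çivril and Magdon-Ismail (2009). Let at least $m$ triples in $\{1,\dots,p\}$ be given, where $p=3m$. Take $J=p^{\,b}$ copies of each coordinate vector and the vector $\frac13\mathbf 1_F$ for each triple $F$. Put $k=Jp+m$. All vectors have coordinate sum one, so a nonsingular rational linear map brings them to the form $(1,x^\top)^\top$.

If a subsample contains all coordinate vectors, its determinant is $J^{p-m}\det(JI+\Gamma)$, where $\Gamma$ is the Gram matrix of the $m$ selected triple vectors. By Hadamard's inequality this is at most $J^p(1+1/(3J))^m$, with equality exactly when the triples are disjoint.

Any other subsample has trace at most $Jp+(m-2)/3$. By the inequality of arithmetic and geometric means, its determinant is at most $J^p\exp((m-2)/(3J))$. This is strictly smaller, since $\ln(1+x)\ge x-x^2/2$ and $m<12J$. So the optimal value decides whether an exact cover exists. ∎

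*Verification of Examples 3.1 and 3.2.* Constants here depend only on $\nu$. The distribution is invariant under sign changes and permutations of coordinates. The design accepting the exterior of a centered ball therefore has $\mathbf m=0$ and scalar $\mathbf S$, and so it is optimal. Hence $R=\|X\|/(\sqrt d\,y_\alpha)$, where $y_\alpha$ is the $(1-\alpha)$-quantile of $\|X\|/\sqrt d$. As $\alpha\le1/2$, we have $y_\alpha\ge c$.

Put $\varrho=\|Y\|/\sqrt d$. The joint distribution of $\|X\|/\sqrt d$ and $U$ is a constant multiple of
$$y^{-\nu-1}\,\mathrm E\big[\varrho^\nu e^{-\nu\varrho^2/(2y^2)};U\in du\big]\,dy .$$
Let $\pi(du)=\mathrm E[\varrho^\nu;U\in du]/\mathrm E\varrho^\nu$, and note that $c\le\mathrm E\varrho^\nu\le C$ uniformly in $d$. For $y\ge y_\alpha/2$, the displayed measure lies between two constant multiples of $y^{-\nu-1}dy\,\pi(du)$. For the cube this holds because $\varrho\le1$. In the normal case it holds because $\varrho$ is independent of $U$ and $\mathrm P(1/2\le\varrho\le2)\ge c$. Thus $\alpha$ is of order $y_\alpha^{-\nu}$, and rescaling gives (R2) and (R3).

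In the normal case $\pi$ is uniform, and (R1) is standard. For the cube, $\pi\le C\,\mathrm P(U\in\cdot)$ and $U=Y/\varrho$. Hoeffding's inequality gives $\mathrm P(\varrho<1/2)\le e^{-cd}$ and $\mathrm P(|v^\top Y|>x/2)\le2e^{-x^2/8}$ for unit vectors $v$. Since $|v^\top U|\le\sqrt d$, we obtain $\pi(|v^\top u|>x)\le Ce^{-cx^2}$, which implies (R1). ∎

*Verification of Example 3.3.* Constants here are absolute. The direction is uniform and independent of $R$. Let $x_\alpha=\chi^2_{d,1-\alpha}$. Then $x_\alpha=O(d+\ln(1/\alpha))$, and $x_\alpha>d-2/3$ because the median of $\chi_d^2$ exceeds $d-2/3$ (Chen and Rubin, 1986).

The density $g$ of $R$ satisfies $(\ln g)'(r)=(d-1)/r-x_\alpha r$. This is at most $-r/3$ for $r\ge1$, and at most $2x_\alpha$ in absolute value on $[1/2,2]$. So $g(r)\le Cg(1)r^{-4}$ for $r\ge1$, and $g(r)$ is within a factor $e^2$ of $g(1)$ for $|r-1|\le1/(2+x_\alpha)$. Integrating over $r\ge1$ gives $c\alpha\le g(1)\le C(2+x_\alpha)\alpha$. Condition (R) follows with $\Lambda=C(2+x_\alpha)$. ∎

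## References

Ahipaşaoğlu, S. D. (2021). A branch-and-bound algorithm for the exact optimal experimental design problem. *Statistics and Computing* 31.

Ahipaşaoğlu, S., Cipolla, S. and Gondzio, J. (2025). A column generation approach to exact experimental design. arXiv:2507.03210.

Beier, R. and Vöcking, B. (2004). Probabilistic analysis of knapsack core algorithms. *Proceedings of SODA*.

Borst, S., Dadush, D. and Mikulincer, D. (2023). Integrality gaps for random integer programs via discrepancy. *Proceedings of SODA*. arXiv:2203.11863.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chen, J. and Rubin, H. (1986). Bounds for the difference between median and mean of gamma and Poisson distributions. *Statistics & Probability Letters* 4.

Çivril, A. and Magdon-Ismail, M. (2009). On selecting a maximum volume sub-matrix of a matrix and related problems. *Theoretical Computer Science* 410.

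Dey, S. S., Dubey, Y. and Molinaro, M. (2023). Branch-and-bound solves random binary IPs in poly(n)-time. *Mathematical Programming* 200.

Fedorov, V. V. (1972). *Theory of Optimal Experiments*. Academic Press.

Floyd, R. W. and Rivest, R. L. (1975). Expected time bounds for selection. *Communications of the ACM* 18.

Glemser, T. and Schwabe, R. (2023). $D$-optimal subsampling design for multiple linear regression on massive data. arXiv:2307.02236.

Koltchinskii, V. and Giné, E. (2000). Random matrix approximation of spectra of integral operators. *Bernoulli* 6.

Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. *International Mathematics Research Notices*.

Lau, L. C. and Zhou, H. (2022). A local search framework for experimental design. *SIAM Journal on Computing* 51. arXiv:2010.15805.

Madan, V., Singh, M., Tantipongpipat, U. and Xie, W. (2019). Combinatorial algorithms for optimal design. *Proceedings of COLT*.

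Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18.

Pronzato, L. and Wang, H. (2021). Sequential online subsampling for thinning experimental designs. *Journal of Statistical Planning and Inference* 212.

Sagnol, G. and Harman, R. (2015). Computing exact $D$-optimal designs by mixed integer second-order cone programming. *Annals of Statistics* 43.

Sahm, M. and Schwabe, R. (2001). A note on optimal bounded designs. In *Optimum Design 2000*. Kluwer.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.

Wang, H., Yang, M. and Stufken, J. (2019). Information-based optimal subdata selection for big data linear regression. *Journal of the American Statistical Association* 114.

Welch, W. J. (1982). Algorithmic complexity: three NP-hard problems in computational statistics. *Journal of Statistical Computation and Simulation* 15.

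Wynn, H. P. (1977). Optimum designs for finite populations sampling. In *Statistical Decision Theory and Related Topics II*. Academic Press.

Yang, M., Zheng, W., Stufken, J., Chang, M.-C., Tian, T. and Wang, X. (2026). Nearly optimal subdata selection. arXiv:2604.23930.
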